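# Limits of reconstruction of a high-dimensional low-rank matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how weak a low-rank signal can be if it is to be recovered from noise with i.i.d. columns of unknown distribution. Call a signal of fixed rank and bounded condition number *k-fold* if its columns split into $k$ groups, each carrying the full rank at comparable strength. For every fixed $k\ge3$ and every noise spectrum bounded by the signal level, we give a necessary and sufficient condition for uniformly consistent estimation of the right singular subspace. When the total noise variance divided by the sample size is at most of the order of the signal eigenvalues, the condition is exactly the power spiked model of Yata and Aoshima with exponent $k$. The lower bound uses noise that produces exact copies of the signal's pattern in the Gram matrix. We also find the threshold for identity noise covariance and bounded fourth moments, when the sample size $n$ does not exceed the dimension $d$. For $k=3$ it is $d^{1/2}n^{-1/4}$, which is the rate in the conditions of Yata and Aoshima and is $n^{1/4}$ times the Gaussian threshold.

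**MSC 2020 subject classifications:** Primary 62H25; secondary 62C20.

**Keywords and phrases:** Cross data matrix, HDLSS, minimax lower bound, non-Gaussian noise, power spiked model.

## 1. Introduction

This paper concerns the limits of recovering a $d\times n$ matrix $A$ of fixed rank $r$ from

$$X=\sqrt n\,A+W. \tag{1.1}$$

The columns $w_1,\dots,w_n$ of $W$ are i.i.d. with mean zero and covariance matrix $\Sigma_W$. The coordinates within a column may be arbitrarily dependent. Write $\lambda_{1(W)}\ge\dots\ge\lambda_{d(W)}$ for the eigenvalues of $\Sigma_W$, and $\lambda_{1(A)}\ge\dots\ge\lambda_{r(A)}$ for the positive eigenvalues of $A^TA$. Let $P$ be the orthogonal projection onto the row space of $A$. Limits are taken as $d\to\infty$, and $n$ may be fixed or may vary with $d$.

For Gaussian noise with $\Sigma_W=I_d$, the threshold for estimating $P$ is $\lambda_{r(A)}\asymp 1+(d/n)^{1/2}$; see Cai and Zhang [5]. Abbe et al. [1] obtained consistency above the corresponding level for sub-Gaussian columns and incoherent signals. Ding et al. [7] allowed heavy tails, and Bao et al. [4] allowed unknown variances, both with independent entries. For dependent coordinates, Jirak et al. [9] gave upper bounds for heavy-tailed sample covariance matrices. Diakonikolas et al. [6] treated mixtures with bounded covariance and many observations per class.

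Yata and Aoshima [15] studied (1.1) without sub-Gaussianity, independent coordinates or incoherence. Their results involve two conditions that do not appear in the Gaussian theory. One is the power spiked model, which asks that $\operatorname{tr}(\Sigma_W^k)=o(\lambda_{r(A)}^k)$ for some fixed $k$. The other asks, when $\Sigma_W=I_d$, that $\lambda_{r(A)}\gg d^{1/2}n^{-1/4}$.

We show that both conditions are exact limits for all estimators, over classes of well-conditioned signals spread across $k\ge3$ groups of columns. The first is the limit when only the noise spectrum is specified and $\operatorname{tr}(\Sigma_W)/n=O(\lambda_{r(A)})$. The second is the limit for $k=3$, $\Sigma_W=I_d$, $n\le d$ and bounded fourth moments. To our knowledge, no lower bound depending on $k$ in this way was known.

Section 2 recalls the results of [15] and fixes the assumptions. Section 3 gives the lower bound, and Section 4 gives an estimator that matches it. Section 5 treats bounded fourth moments. Section 6 applies the results to a mixture model. All proofs are in the appendices.

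## 2. The power spiked model and k-fold signals

The power spiked model [14, 15] with exponent $k$ is the condition

$$\operatorname{tr}(\Sigma_W^k)/\lambda_{r(A)}^k\to0. \tag{2.1}$$

Four further conditions are used in [15]. Two of them restrict the noise distribution: (C-i) states that $\operatorname{Var}(\|w_1\|^2)=o(n\lambda_{r(A)}^2)$, and (C-ii) bounds a sum of squared mixed fourth moments. The other two involve only eigenvalues:

$$\textbf{(C-iii)}\ \ \frac{\{\operatorname{tr}(\Sigma_W^2)\}^2}{n\lambda_{r(A)}^4}\to0,\qquad\qquad \textbf{(C-iv)}\ \ \frac{\operatorname{tr}(\Sigma_W)}{n\lambda_{r(A)}}\to0 .$$

Let $L(\widehat A|A)=\|\widehat A-A\|_F^2$. We quote the following result for comparison only.

**Theorem 2.1** ([15]). *Suppose that the sphered noise coordinates have bounded fourth moments and that the $\lambda_{j(A)}$ are asymptotically distinct. Assume (2.1) for some $k$, and (C-i) to (C-iii). Then the leading right singular vectors of $X$ and the adjusted noise-reduction eigenvalues are consistent. If (C-iv) also holds, the PCA and noise-reduction reconstructions have loss $o_p(\lambda_{r(A)})$.*

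We ask what can be achieved from conditions on the eigenvalues, without (C-i) and (C-ii). Fix integers $r\ge1$ and $k\ge3$ and a number $\beta\ge1$. Let $\lambda=\lambda(d)$ be the signal level. **Throughout, we assume**

$$n\ge(r+1)k\qquad\text{and}\qquad 0<\lambda_{1(W)}\le\lambda .$$

Write $\sigma_j(\cdot)$ for the $j$th singular value and $A_J$ for the submatrix of $A$ with columns in $J$.

**Definition 2.1.** The class $\mathcal A_k$ of *k-fold signals* consists of the matrices $A$ of rank $r$ with $\sigma_1(A)^2\le\beta\lambda$ for which some partition $J_1,\dots,J_k$ of $\{1,\dots,n\}$ satisfies

$$\sigma_r(A_{J_a})^2\ge\lambda/k,\qquad a=1,\dots,k .$$

The partition is unknown. Every $A\in\mathcal A_k$ satisfies $\lambda\le\lambda_{r(A)}\le\lambda_{1(A)}\le\beta\lambda$.

**Remark 2.1.** This requirement is much weaker than incoherence, since $A$ may have only $rk$ nonzero columns. The restriction $k\ge3$ is familiar from factor analysis [3]. Without (C-i), the diagonal of $X^TX$ is unreliable, and the inner product of two columns does not determine their lengths.

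Let $\mathcal W$ be the class of all mean-zero distributions whose covariance matrix has the given eigenvalues $\lambda_{s(W)}$. The eigenvectors are arbitrary, and no higher moments are assumed. Put

$$t_s=\frac{\lambda_{s(W)}}{\lambda},\qquad \kappa=\frac{\operatorname{tr}(\Sigma_W)}{n\lambda},\qquad K=1+\kappa,$$

and define

$$\Theta_k=\sum_{s=1}^d t_s^2\,\min\{1,Kt_s\}^{k-2}. \tag{2.2}$$

Since $t_s\le1$, we have

$$\operatorname{tr}(\Sigma_W^k)/\lambda^k\ \le\ \Theta_k\ \le\ K^{k-2}\operatorname{tr}(\Sigma_W^k)/\lambda^k. \tag{2.3}$$

## 3. Lower bound for arbitrary estimators

Estimators may be randomized and may depend on $r,k,\beta,\lambda$ and all the $\lambda_{s(W)}$. An estimator $\widehat P$ takes values in the orthogonal projections of rank $r$.

**Theorem 3.1.** *(i) If $\limsup\Theta_k>0$, then*

$$\limsup_{d\to\infty}\ \inf_{\widehat P}\ \sup_{\mathcal A_k\times\mathcal W}E\|\widehat P-P\|_F^2>0 .$$

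*(ii) If $\Theta_k\to\infty$ and $n\to\infty$, then*

$$\inf_{\widehat P}\ \sup_{\mathcal A_k\times\mathcal W}E\|\widehat P-P\|_F^2\to2r\qquad\text{and}\qquad \inf_{\widehat A}\ \sup_{\mathcal A_k\times\mathcal W}\frac{E\,L(\widehat A|A)}{\|A\|_F^2}\to1 .$$

The limit $2r$ is the error of a subspace orthogonal to the true one. The limit $1$ is the relative loss of the zero estimator. Thus in case (ii) nothing can be recovered in the worst case.

**Remark 3.1.** In the proof, the signal adds a common vector to $k$ columns, which creates a block of equal inner products in $X^TX$. The noise is built so that other sets of $k$ columns form exactly the same block by chance. When $\kappa$ is bounded, the columns of such a set are parallel. When $\kappa\to\infty$, they may be long and nearly orthogonal, so many more such sets fit into the same covariance matrix. This explains the factor $K$ in (2.2). The main difficulty is to make their inner products exactly equal under an arbitrary spectrum. Lemma A.1 does this with a martingale of kernels.

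## 4. Reconstruction of the signal matrix by k-way splitting

We split the columns into $k$ groups and multiply the cross Gram matrices. Splitting into two groups is the idea of the cross-data-matrix method [13] and of product-PCA [8]. Products along paths of distinct indices appear in [7, 10], and the use of random splits to find such paths is color coding [2]. The estimate that yields the exact exponent is Lemma A.2.

For a matrix $M$, let $[M]_\beta$ be obtained by replacing each singular value $\sigma$ with $\min\{\sigma,\beta\}$. Let $\mathsf P_r(M)$ be the projection onto its leading $r$ right singular vectors, and let $M^+$ be its Moore–Penrose inverse. Put $p_*=(\beta k^2)^{-rk}/2$ and $\tau=p_*^k$. Take a sequence $\omega\to\infty$.

**Step 1.** Let $Y=X/(n\lambda)^{1/2}$. Form $\widetilde Y$ by replacing every column of squared length greater than $\omega K$ with zero.

**Step 2.** A *coloring* is an assignment of the columns to $k$ classes $I_1,\dots,I_k$. With indices taken modulo $k$, set

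$$G_{ab}=\widetilde Y_{I_a}^T\widetilde Y_{I_b},\qquad R_a=G_{a+1,a+2}\,G_{a+2,a+3}\cdots G_{a-1,a}.$$

Each $R_a$ has $k-1$ factors. Call a coloring *admissible* if $\sigma_r(R_a)\ge\tau$ for all $a$. Select an admissible coloring uniformly at random. If there is none, return arbitrary estimates.

**Step 3.** Define an $n\times n$ matrix $\widehat\Gamma$ by its blocks

$$\widehat\Gamma_{ab}=[G_{ab}]_\beta\,\mathsf P_r(R_b)\quad(a\ne b),\qquad \widehat\Gamma_{aa}=\widehat\Gamma_{a,a+1}\,\widehat\Gamma_{a+2,a+1}^{\,+}\,\widehat\Gamma_{a+2,a}.$$

Finally, put $\widehat P=\mathsf P_r(\widehat\Gamma)$ and $\widehat A=\lambda^{1/2}[Y]_\beta\widehat P$.

**Theorem 4.1.** *Assume $\Theta_k\to0$, and choose $\omega\to\infty$ with $\omega^{2k}\Theta_k\to0$. Then, uniformly over $\mathcal A_k\times\mathcal W$,*

$$\|\lambda\widehat\Gamma-A^TA\|_F=o_p(\lambda)\qquad\text{and}\qquad\|\widehat P-P\|_F=o_p(1). \tag{4.1}$$

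*If also $\kappa\to0$, then $L(\widehat A|A)=o_p(\lambda)$ uniformly.*

In particular, the leading singular values of $\lambda\widehat\Gamma$ estimate the $\lambda_{j(A)}$ with relative error $o_p(1)$. Theorems 3.1 and 4.1 together give the following characterization.

**Corollary 4.1.** *The following statements refer to uniform estimation over $\mathcal A_k\times\mathcal W$.*

*(i) $P$ can be estimated consistently if and only if $\Theta_k\to0$. The same holds for $A^TA/\lambda$.*

*(ii) If $\kappa=O(1)$, this condition is equivalent to the power spiked model (2.1) with exponent $k$.*

*(iii) Under (C-iv), loss $o_p(\lambda)$ is attainable if and only if (2.1) holds with exponent $k$.*

Thus, when $\kappa=O(1)$ and the signal is $k$-fold, the fourth-moment assumption and (C-i) to (C-iii) can all be removed by changing the estimator. The remaining condition (2.1) cannot then be weakened.

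**Remark 4.1.** The proof shows that Step 2 needs only $O_p(1)$ random trials. The procedure uses $r,k,\beta,\lambda,\kappa$ and $\omega$, but not the eigenvectors of $\Sigma_W$. Its purpose is to locate the limit, and its constants are not tuned for practical use.

## 5. Noise with bounded fourth moments

The obstruction persists under the fourth-moment assumption of [15], even when $\Sigma_W$ is known. Let $\mathcal W_4(M)$ be the class of mean-zero distributions with covariance $I_d$ whose coordinates have fourth moments at most $M$. Put

$$\lambda_k^*=\max\left\{\Big(\frac{d^2}{n}\Big)^{1/(k+1)},\ \ \Big(\frac dn\Big)^{1/2}n^{1/(2k-2)}\right\}.$$

**Theorem 5.1.** *Let $\Sigma_W=I_d$ and $n\le d$.*

*(i) If $\lambda/\lambda_k^*\to\infty$ and $\omega\to\infty$ slowly enough, then (4.1) holds uniformly over $\mathcal A_k\times\mathcal W_4(M)$ for every fixed $M$.*

*(ii) If $\liminf\lambda/\lambda_k^*<\infty$, there is a constant $M$ such that*

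$$\limsup_{d\to\infty}\ \inf_{\widehat P}\ \sup_{\mathcal A_k\times\mathcal W_4(M)}E\|\widehat P-P\|_F^2>0 .$$

For $k=3$, both terms in $\lambda_k^*$ equal $d^{1/2}n^{-1/4}$. This gives the next result.

**Corollary 5.1.** *Let $\Sigma_W=I_d$ and $n\le d$. There is an estimator of $P$ that is uniformly consistent over $\mathcal A_3\times\mathcal W_4(M)$ for every fixed $M$ if and only if (C-iii) holds.*

**Remark 5.1.** For each fixed $k$, the threshold exceeds the Gaussian threshold $(d/n)^{1/2}$ by a factor of at least $n^{1/(2k-2)}$. All our lower bounds concern classes in which (C-i) and (C-ii) are not imposed. We make no claim about the necessity of (C-iii) when those two conditions hold.

## 6. Example

Consider the mixture model in Section 7.1 of [15], in which each observation is its class mean plus noise. Suppose that $r$ classes have linearly independent means and that all remaining observations have mean zero. Suppose also that $\lambda_{1(A)}/\lambda_{r(A)}$ is bounded.

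If each of the $r$ classes has at least $k$ members, divide each class as evenly as possible among $J_1,\dots,J_k$. Then $A_{J_a}A_{J_a}^T\succeq AA^T/(2k)$, so $A$ is $k$-fold with $\lambda=\lambda_{r(A)}/2$. Conversely, the signals used to prove Theorem 3.1 are mixtures of this kind, with classes of exactly $k$ members. For such classes the entries of $P$ are $0$ or $1/k$, so thresholding a consistent $\widehat P$ identifies the classes exactly with probability tending to one.

Now let the noise eigenvalues lie between two positive constants. Let $\lambda=d^\alpha$ with $0<\alpha<1$, and let $n\ge d^{1-\alpha}$. Then $\kappa=O(1)$ and $\Theta_k\asymp d^{1-k\alpha}$. For $k\ge3$, classes of size $k$ can therefore be recovered uniformly over $\mathcal W$ exactly when

$$k>1/\alpha .$$

For instance, take $\alpha=0.3$. Classes of four members can be identified without error, with probability tending to one. At the same signal level, classes of three members cannot be reconstructed asymptotically better than by the zero estimator in the worst case.

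## Appendix A

This appendix contains the lemmas. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the Schatten norm, and $e_s$ for the standard basis vectors. The symbol $\pm$ denotes an independent fair sign.

We use two standard perturbation bounds [11]. If $M$ has rank $r$, then

$$\|\mathsf P_r(M')-\mathsf P_r(M)\|_F\le3\|M'-M\|_F/\sigma_r(M), \tag{A.1}$$

$$\|M'^{+}-M^+\|_F\le3\max\{\|M^+\|,\|M'^{+}\|\}^2\,\|M'-M\|_F. \tag{A.2}$$

**Lemma A.1.** *There are constants $C_0\ge1$ and $0<c_0\le2^{1-k}$, depending only on $k$, with the following property. Let $\theta_1\ge\dots\ge\theta_D>0$ satisfy $\sum_s\theta_s^2=1$. Then there is a symmetric, finitely valued random vector $\xi\in\mathbb R^D$ such that*

- *$E\xi\xi^T$ is diagonal and $E\xi_s^2\le C_0\theta_s$ for all $s$;*
- *$\|\xi\|^2\le C_0D^{1/2}$;*
- *with probability at least $c_0$, all pairwise inner products of $k$ independent copies of $\xi$ equal $1$.*

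*Proof.* If $\theta_1\ge1/(2k)$, take $\xi=\pm e_1$. Otherwise $\sum_{s\ge2k^2}\theta_s^2\ge1/2$.

*Levels.* Put $D_j=\#\{s:\theta_s>2^{-j}\}$. Consider the integers $j$ from the first with $D_j\ge2k^2$ to the first with $D_j=D$. Let $N_j$ be the largest power of two not exceeding $D_j$, and put $\varepsilon_j=10\cdot2^{-j}N_j^{1/2}$.

Each $s\ge2k^2$ is counted in some such $D_j$ with $2^{-j}\ge\theta_s/2$. Hence $\sum_j4^{-j}N_j\ge1/16$. Among levels with the same $N_j$, keep only the first. This retains at least $3/4$ of the sum. The retained $N_j$ are strictly increasing and at least $k^2$, and $\sum_j\varepsilon_j^2\ge4$.

*A martingale of kernels.* At level $j$, divide $[0,1)$ into $N_j$ equal intervals. Give each unordered pair of these intervals, including repeated intervals, an independent fair sign. This defines a symmetric function $\eta_j(x,y)$. Starting from $h=0$, go through the levels in order and replace $h$ with $h+\Delta_j$, where

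$$\Delta_j(x,y)=\eta_j(x,y)\min\{\varepsilon_j,\,1-h(x,y)\}.$$

Then $h\le1$ at every stage, and the value $1$ is absorbing.

Fix $(x,y)$. The fourth moment of $\sum_j\eta_j\varepsilon_j$ is at most three times its squared variance. The Paley–Zygmund inequality and symmetry therefore give $\Pr(\sum_j\eta_j\varepsilon_j\ge1)\ge3/32$. On this event, $\varepsilon_j\ge1-h$ holds just before some step. At the first such step, the fresh sign sends $h$ to $1$ with probability $1/2$. So the final value is $1$ with probability at least $3/64$.

Now take $k$ independent uniform points of $[0,1)$. With probability at least $1/2$ they lie in distinct intervals of the first level, and then different pairs use different signs. Thus, with probability at least $2c_1:=(3/64)^{k^2}/2$, the points lie in distinct first-level intervals and all pairs have $h=1$.

*Norms of the increments.* View $\Delta_j$ as an $N_j\times N_j$ matrix. Given the earlier levels, its entries on and above the diagonal are independent, centered and bounded by $\varepsilon_j$. Hoeffding's inequality on a $1/4$-net of the sphere gives

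$$\Pr\big(\|\Delta_j\|>\gamma\varepsilon_jN_j^{1/2}\big)\le2\cdot9^{N_j}\exp(-\gamma^2N_j/16).$$

Choose $\gamma=\gamma(k)$ so that these bounds sum to at most $c_1$. We can then fix the signs so that all the norm bounds hold and the event concerning the $k$ points still has probability at least $c_1$.

*The vector.* The matrix $\Psi_j=\Delta_j+\gamma\varepsilon_jN_j^{1/2}I$ is positive semidefinite, with norm at most $20\gamma2^{-j}N_j$. Regard it as a step kernel on $[0,1)^2$. Its integral operator has norm at most $20\gamma2^{-j}$. The kernel $\Psi=\sum_j\Psi_j$ agrees with $h$ on points in distinct first-level intervals, and its operator has rank at most $D$.

Since the partitions are nested, the levels with $D_j<s$ together have rank less than $s$. All other levels have $2^{-j}<\theta_s$. So the $s$th eigenvalue $\nu_s$ of $\Psi$ is at most $40\gamma\theta_s$. Also,

$$\Psi(x,x)\le20\gamma\sum_j2^{-j}D_j\le40\gamma\sum_s\theta_s\le40\gamma D^{1/2}.$$

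Write $\Psi(x,y)=\sum_{s\le D}\nu_s\varphi_s(x)\varphi_s(y)$ with orthonormal step functions $\varphi_s$. The vector $\xi=\pm(\nu_s^{1/2}\varphi_s(x))_{s\le D}$, with $x$ uniform, has the required properties. □

In the next two lemmas, $q_1,\dots,q_n$ are independent random vectors satisfying

$$\|q_j\|^2\le H,\qquad\sum_jEq_jq_j^T\preceq T_0,\qquad t:=\|T_0\|\le1\le H .$$

They need not be centered or identically distributed. Let $Q=[q_1,\dots,q_n]$. For a fixed coloring, put $Q_a=Q_{I_a}$, $S_a=Q_aQ_a^T$ and $\Xi=Q_1^TS_2\cdots S_{k-1}Q_k$.

**Lemma A.2.** *For every coloring,*

$$E\|\Xi\|_F^2\le(2H)^{k-2}\operatorname{tr}(T_0^k), \tag{A.3}$$

$$E\|\Xi\|_F^2\le(2Ht)^{k-3}\,t^2\Big\{\operatorname{tr}(T_0^2)+\sum_jE\|q_j\|^4\Big\}. \tag{A.4}$$

*Proof.* Put $T_a=ES_a\preceq T_0$. For deterministic $M\succeq0$, independence gives

$$E(S_aMS_a)\preceq T_aMT_a+\Phi(M),\qquad\Phi(M)=\sum_jE\{(q_j^TMq_j)\,q_jq_j^T\}. \tag{A.5}$$

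Define $M_1=T_k$ and $M_{m+1}=E(S_{k-m}M_mS_{k-m})$ for $1\le m\le k-2$. Then $E\|\Xi\|_F^2=\operatorname{tr}(T_1M_{k-1})$.

Fix such an $m$ and put $p=(k-1)/m$. Jensen's inequality gives $(q_j^TMq_j)^p\le H^{p-1}q_j^TM^pq_j$. By Hölder's inequality for Schatten norms,

$$\sum_jE(q_j^TMq_j)^p\le H^{p-1}\operatorname{tr}(T_0M^p)\le H^{p-1}\|T_0\|_k\|M\|_{k/m}^p .$$

The same bound holds with $m'=k-1-m$ and $p'=(k-1)/m'$. Since $1/p+1/p'=1$, every $M'\succeq0$ satisfies

$$\operatorname{tr}\{\Phi(M)M'\}=\sum_jE\{(q_j^TMq_j)(q_j^TM'q_j)\}\le H\|T_0\|_k\|M\|_{k/m}\|M'\|_{k/m'}.$$

By duality, $\|\Phi(M)\|_{k/(m+1)}\le H\|T_0\|_k\|M\|_{k/m}$. We also have $\|T_aMT_a\|_{k/(m+1)}\le t\|T_0\|_k\|M\|_{k/m}$. Thus

$$\|M_{m+1}\|_{k/(m+1)}\le2H\|T_0\|_k\|M_m\|_{k/m}.$$

Iterating, and applying Hölder's inequality to $\operatorname{tr}(T_1M_{k-1})$, proves (A.3).

For (A.4), take $M=I$ in (A.5). This gives $\|ES_a^2\|\le2Ht$ and $E\operatorname{tr}(S_a^2)\le\operatorname{tr}(T_0^2)+\sum_jE\|q_j\|^4$. Now combine

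$$\operatorname{tr}M_2\le t\,E\operatorname{tr}(S_{k-1}^2),\qquad\operatorname{tr}M_{m+1}\le2Ht\operatorname{tr}M_m,\qquad\operatorname{tr}(T_1M_{k-1})\le t\operatorname{tr}M_{k-1}.\qquad\square$$

**Lemma A.3.** *We have $\Pr(\|Q\|^2\ge4k^{2k+2}H)\le\max E\|\Xi\|_F^2$, where the maximum is over colorings.*

*Proof.* Fix $Q$, and let $u$ be a unit eigenvector of $QQ^T$ with eigenvalue $\rho=\|Q\|^2$. Let $E_c$ denote the average over all colorings. Then $E_cS_au=(\rho/k)u$, and

$$E_c\|S_au-(\rho/k)u\|^2\le\sum_j(q_j^Tu)^2\|q_j\|^2\le H\rho .$$

Since $\|S_a\|\le\rho$, the identity

$$S_1\cdots S_ku-(\rho/k)^ku=\sum_{a=1}^k(\rho/k)^{k-a}S_1\cdots S_{a-1}\{S_au-(\rho/k)u\}$$

yields

$$\rho\,E_c\|\Xi\|\ge E_c\|S_1\cdots S_k\|\ge(\rho/k)^k-k\rho^{k-1}(H\rho)^{1/2}.$$

If $\rho\ge4k^{2k+2}H$, it follows that $E_c\|\Xi\|\ge\rho^{k-1}/(2k^k)\ge1$, and hence $E_c\|\Xi\|_F^2\ge1$. Markov's inequality completes the proof. □

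**Lemma A.4.** *Let $\Pi_1,\Pi_2$ be orthogonal projections with $\Pi_1M\Pi_2=M$, and let $\|M\|\le\beta$. For any matrices $G$ and $\Pi'$ of matching sizes,*

$$\|[G]_\beta\Pi'-M\|_F\le\|\Pi_1G-M\|_F+\|G\Pi_2-M\|_F+\beta\|\Pi'-\Pi_2\|_F .$$

*Proof.* Let $G'=M+(I-\Pi_1)G(I-\Pi_2)$. Its two summands have orthogonal row spaces and orthogonal column spaces, so $[G']_\beta\Pi_2=M$. Moreover,

$$G-G'=(\Pi_1G-M)+(I-\Pi_1)(G\Pi_2-M).$$

The map $[\cdot]_\beta$ is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. The triangle inequality gives the claim. □

For the last lemma, fix a sequence of signals in $\mathcal A_k$ and noise distributions in $\mathcal W$. Write $Y=B+Z$, where $B=A/\lambda^{1/2}$ and $Z=W/(n\lambda)^{1/2}$ have columns $b_j$ and $z_j$. Let $\widetilde B$ and $\widetilde Z$ be obtained by zeroing the same columns as in $\widetilde Y$. Put $T=\Sigma_W/\lambda$ and $H=3\omega K$. Once $\omega\ge4\beta$, every column of $\widetilde Z$ has squared length at most $H$.

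**Lemma A.5.** *Let $\omega\to\infty$ and let $\Pi_-$ be a spectral projection of $T$. Put $T_-=\Pi_-T$, $T_+=T-T_-$ and $Q=\Pi_-\widetilde Z$. Suppose that*

$$\operatorname{tr}(T_+^2)\to0,\qquad H\|T_-\|\to0,\qquad\max E\|\Xi\|_F^2\to0. \tag{A.6}$$

*Then (4.1) holds. If also $\kappa\to0$, then $L(\widehat A|A)=o_p(\lambda)$.*

*Proof.* Note that (A.6) implies $\|T\|\to0$.

*A fixed coloring.* Take any deterministic sequence of colorings, and let a subscript $a$ denote restriction to the columns in $I_a$. Put $\Gamma_{ab}=B_a^TB_b$. Let $P_a$ project onto the row space of $B_a$. Let $R_a^0$ be the product $R_a$ with $\Gamma$ in place of $G$. We first show that

$$e:=\max_{a\ne b}\max\big\{\|R_a-R_a^0\|_F,\ \|P_aG_{ab}-\Gamma_{ab}\|_F\big\}=o_p(1). \tag{A.7}$$

For $a\ne b$, write $G_{ab}=F_{ab}+N_{ab}$, where $N_{ab}=Q_a^TQ_b$ and

$$F_{ab}=\widetilde B_a^T\widetilde B_b+\widetilde B_a^T\widetilde Z_b+\widetilde Z_a^T\widetilde B_b+\widetilde Z_a^T(I-\Pi_-)\widetilde Z_b .$$

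Column $j$ is zeroed only if $\|z_j\|^2>\omega K/4$, which has probability at most $4/\omega$. Hence $E\|\widetilde B-B\|_F^2\le4r\beta/\omega$. Zeroing columns can only decrease the absolute values of the entries in the other three terms. Their expected squared Frobenius norms are therefore at most $r\beta\|T\|$, $r\beta\|T\|$ and $\operatorname{tr}(T_+^2)$. So $\|F_{ab}-\Gamma_{ab}\|_F=o_p(1)$.

By Lemma A.3, $\|Q\|^2=O_p(H)$. Suppose that $\|M\|_F=O_p(1)$ and that $(M,Q_a)$ is independent of $Q_b$. Then

$$E\big(\|MN_{ab}\|_F^2\mid M,Q_a\big)\le\|T_-\|\,\|Q_a\|^2\|M\|_F^2=o_p(1), \tag{A.8}$$

so $\|MN_{ab}\|_F=o_p(1)$. Taking $M=P_a$ handles the second quantity in (A.7).

Next expand $R_a$ into $2^{k-1}$ products of factors $F$ and $N$. The product containing only $F$ is $R_a^0+o_p(1)$. The product containing only $N$ is $\Xi$ for a relabeled coloring, so it is $o_p(1)$.

For a mixed product, start from one factor $F$. Attach the other factors one at a time, first on the right and then on the left. Each new factor introduces a color class on which the current product does not depend. Attaching an $F$ preserves the order in probability. Attaching an $N$ makes the product $o_p(1)$, by (A.8) or its transpose. This proves (A.7).

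*Many colorings retain the signal.* Use orthonormal coordinates in the $r$-dimensional column space of $B$. With $J_1,\dots,J_k$ from Definition 2.1, put

$$\Delta=\prod_{a=1}^k\det\Big(\sum_{j\in I_a\cap J_a}b_jb_j^T\Big).$$

Under a uniform coloring the factors are independent. By the Cauchy–Binet formula, the $a$th factor has mean $k^{-r}\det(B_{J_a}B_{J_a}^T)\ge k^{-2r}$. Since $\Delta\le\beta^{rk}$, a proportion at least $p_*$ of the colorings have $\Delta\ge k^{-2rk}/2$.

For these colorings, $\Delta$ is a product of $rk$ eigenvalues, each at most $\beta$, so each is at least $p_*$. Hence $\sigma_r(B_a)^2\ge p_*$ and $\sigma_r(R_a^0)\ge p_*^{k-1}\ge2\tau$ for all $a$.

*The selected coloring.* Fix $0<\epsilon\le\tau/2$, and let $\pi$ be the proportion of colorings with $e>\epsilon$. Since (A.7) holds along every deterministic sequence of colorings, $\pi=o_p(1)$. A proportion at least $p_*-\pi$ of the colorings are admissible. So, with probability tending to one, a coloring is selected and it has $e\le\epsilon$.

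On this event $\sigma_r(R_a^0)\ge\tau/2$ for all $a$. Therefore $\sigma_r(B_a)$ is bounded below by a positive constant, and $\mathsf P_r(R_a^0)=P_a$. By (A.1) and Lemma A.4, $\|\widehat\Gamma_{ab}-\Gamma_{ab}\|_F\le C\epsilon$ for $a\ne b$.

In the coordinates above, each $B_a$ has full row rank, so

$$\Gamma_{aa}=\Gamma_{a,a+1}\Gamma_{a+2,a+1}^+\Gamma_{a+2,a}.$$

Each off-diagonal block $\widehat\Gamma_{ab}$ has rank at most $r$, and $\sigma_r(\Gamma_{ab})$ is bounded below. For small $\epsilon$, (A.2) thus gives $\|\widehat\Gamma-B^TB\|_F\le C\epsilon$. Here $C$ depends only on $r,k,\beta$. Together with (A.1), this proves (4.1).

Finally, let $\Pi$ project onto the column space of $B$. Then $E\|\Pi Y-B\|_F^2\le r\|T\|$ and $E\|YP-B\|_F^2=r\kappa$. If $\kappa\to0$, Lemma A.4 gives $\|[Y]_\beta\widehat P-B\|_F=o_p(1)$. □

## Appendix B

This appendix proves the results of Sections 3 to 5.

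### Proof of Theorem 3.1

For (i), pass to a subsequence on which $\Theta_k$ is bounded away from zero. For both parts, a further subsequence argument reduces the proof to two cases:

- **Case 1:** $\kappa$ is bounded. Put $D=1$ and $v=0$.
- **Case 2:** $\kappa\to\infty$. Put $D=\lfloor\kappa/(4C_0)\rfloor^2$ and $v=C_0D^{1/2}$.

We take $d$ large. Then $D^{1/2}\le K\le CD^{1/2}$, and $v+1\le\kappa/3$ in Case 2. The positive constants $c,C$ may depend on $r$, $k$ and the bound on $\kappa$ in Case 1. They do not depend on $d$ or on the small parameter $\delta>0$ used below.

*Grouping the coordinates.* Reserve the last $r$ coordinates for the signal. Among the first $d-r$ coordinates, the odd ones carry at least $\Theta_k/3$, because the summands of (2.2) are nonincreasing.

Scan those odd coordinates with $t_s>0$ in increasing order. Close a group when it has $D$ members or when its sum of $t_s^2$ reaches $1$. The last group may be incomplete. Put

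$$m_g=\Big(\sum_{s\in g}t_s^2\Big)^{1/2}\le\sqrt2,\qquad\zeta=\sum_gm_g^k .$$

If $s$ belongs to group $g\ge2$, then $\min\{1,D^{1/2}t_s\}\le m_{g-1}$. By Hölder's inequality,

$$\Theta_k\le C\Big(m_1^2+\sum_{g\ge2}m_g^2m_{g-1}^{k-2}\Big)\le C(\zeta^{2/k}+\zeta).$$

If more than $n$ groups have $m_g\ge1$, retain $n$ of them, discard all other groups, and redefine $\zeta$. Then $\zeta\ge n$. Otherwise retain all groups. In that case, at most $2n+1$ groups come first, have $m_g\ge1$, or directly follow a group with $m_g\ge1$. Every other group follows a group of size $D$, so it satisfies $m_g\le D^{-1/2}\sum_{s\in g-1}t_s$. Either way,

$$\sum_gm_g\le Cn+n\kappa D^{-1/2}\le Cn. \tag{B.1}$$

Moreover, $\zeta$ is bounded away from zero in (i), and $\zeta\to\infty$ in (ii).

*The noise distribution.* In Case 1, put $\xi_g=\pm e_s$ for $g=\{s\}$, and put $f=0$.

In Case 2, obtain $\xi_g$ on the coordinates of $g$ from Lemma A.1 with $\theta_s=t_s/m_g$. Let $f=\pm e_s$, where an even $s\le d-r$ is drawn with probability proportional to $t_s$. We call $s$ the *padding coordinate*. These even coordinates satisfy $\sum t_s\ge\{(1-r/d)n\kappa-1\}/2\ge n\kappa/3$. So $s$ is drawn with probability at most $3t_s/(n\kappa)$.

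In both cases $\|\xi_g\|^2\le v+1$. Define a random vector $y$ as a mixture, with all ingredients independent. Its first two types are as follows.

**(a)** With probability $p_g=\delta m_g/n$ for each group $g$, let $y=\xi_g+(v+1-\|\xi_g\|^2)^{1/2}f$.

**(b)** With probability $p_0=1-\sum_gp_g-k\delta$, let $y=v^{1/2}f$.

By (B.1), $p_0\ge1-C\delta$. Take $\delta\le1/C_0$ small enough that $p_0>0$. These two types contribute to $nEyy^T$ a diagonal matrix whose $s$th entry is at most $t_s$. Let $\rho_s\in[0,kt_s]$ be $kt_s$ minus that entry.

Put $h_s=K/\delta$ for the signal coordinates, for the coordinates in retained groups and, in Case 2, for the even coordinates. Put $h_s=\kappa/\delta$ for all others. The third type supplies the missing variance.

**(c)** With probability $\rho_s/(nh_s)$ for each $s$, let $y=\pm h_s^{1/2}e_s$.

Type (c) has total probability at most $k\delta$. With the remaining probability, let $y=0$. Then $y$ is symmetric and finitely valued, and

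$$nEyy^T=k\operatorname{diag}(t_1,\dots,t_d),\qquad\|y\|^2\le K/\delta. \tag{B.2}$$

*The prior.* Choose disjoint $k$-subsets $V_1,\dots,V_r$ of $\{1,\dots,n\}$ uniformly at random. Take $n$ independent copies of $y$ as columns, and add $e_{d-r+i}$ to each column in $V_i$. Call the resulting matrix $Y_0$. With an independent Haar orthogonal matrix $O$, set

$$X=(n\lambda/k)^{1/2}\,OY_0 .$$

Given $O$ and the $V_i$, this is model (1.1). The noise distribution belongs to $\mathcal W$ by (B.2). The signal has all $\lambda_{j(A)}=\lambda$, and placing one member of each $V_i$ in each $J_a$ shows that it belongs to $\mathcal A_k$. Its projection is $P=k^{-1}\sum_i\mathbf 1_{V_i}\mathbf 1_{V_i}^T$.

*Copies of the signal.* Let $G=Y_0^TY_0$. Call a $k$-set $V$ a *clique* if

$$G_{V,V}=vI_k+\mathbf 1\mathbf 1^T\qquad\text{and}\qquad G_{V,V^c}=0 .$$

Distinct cliques are disjoint. Let $\Omega$ be the event that $V_1,\dots,V_r$ are all cliques.

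Condition on the $V_i$, and let $V$ be a $k$-set disjoint from them. Let $\mathcal F_V$ be the event that all columns in $V$ have type (a) with a common group, and that their $\xi$-components have pairwise inner products $1$. By Lemma A.1 and $n\ge(r+1)k$,

$$\mu:=\sum_V\Pr(\mathcal F_V)\ge\binom{n-rk}{k}c_0\sum_gp_g^k\ge c\,\delta^k\zeta .$$

Given $\mathcal F_V$ and its group $g$, the set $V$ is a clique and $\Omega$ holds unless one of the following occurs.

1. Some column in $\bigcup_iV_i$ is not of type (b). This has probability at most $C\delta$.

2. The noise in some column outside $V$ is nonzero on $g$ or on a signal coordinate. This has probability at most $\delta m_g+k\delta(D^{1/2}m_g+r)/K\le C\delta$.

3. In Case 2, the padding coordinate of a column in $V\cup\bigcup_iV_i$ is used by another column. This has probability at most $(r+1)k(3/\kappa+k\delta)$.

The total is at most $\eta=C\delta+o(1)$, where the $o(1)$ term does not depend on $\delta$.

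Let $U$ count the sets $V$ for which $\mathcal F_V$ holds and $V$ is a clique, with $U=0$ outside $\Omega$. Then $EU\ge(1-\eta)\mu$. The events $\mathcal F_V$ for disjoint sets are independent, so $EU(U-1)\le\mu^2$. For $\eta<1$, it follows that

$$\Pr(U\ge1)\ge\frac{(1-\eta)^2\mu}{1+\mu},\qquad E\Big(\frac U\mu-1\Big)^2\le\frac1\mu+2\eta. \tag{B.3}$$

*The Bayes risk.* Two $d\times n$ matrices with the same Gram matrix differ by an orthogonal transformation. So, given $G$, the matrix $X$ is independent of $(V_1,\dots,V_r)$. Also, $G$ is a function of $X$.

The joint law of $G$ and $\{V_1,\dots,V_r\}$ is invariant under permutations of the columns, and exchanging two cliques leaves $G$ unchanged. Let $N$ be the number of cliques. Given $X$ and $\Omega$, the family $\{V_1,\dots,V_r\}$ is therefore uniform among the $r$-subsets of the cliques. Hence

$$E(P\mid X,\Omega)\preceq(r/N)I_n .$$

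Condition also on any randomization used by the estimators. We obtain $E\{\operatorname{tr}(\widehat PP)\mid X,\Omega\}\le r^2/N$. Since $A=AP$ and $\|A\|_F^2=r\lambda$, we also obtain

$$E\{\operatorname{tr}(\widehat A^TA)\mid X,\Omega\}\le(r\lambda)^{1/2}(r/N)^{1/2}\|\widehat A\|_F .$$

The two conditional risks are thus at least $2r(1-r/N)$ and $r\lambda(1-r/N)$. On $\Omega$ we have $N\ge r+U$, so

$$E\|\widehat P-P\|_F^2\ge2r\,E\frac{U}{r+U},\qquad\frac{E\,L(\widehat A|A)}{r\lambda}\ge E\frac{U}{r+U}. \tag{B.4}$$

For (i), fix $\delta$ so small that eventually $\eta\le1/2$. Then $\mu$ is bounded away from zero, and (B.3) and (B.4) give the claim.

For (ii), let $\delta\to0$ so slowly that $\delta^k\zeta\to\infty$. By (B.3), $U\to\infty$ in probability, so (B.4) gives both lower bounds. The matching upper bounds follow from $\|\widehat P-P\|_F^2\le2r$ and from the choice $\widehat A=0$. □

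### Proofs of Theorem 4.1 and Corollary 4.1

Uniform convergence follows from convergence along every sequence in $\mathcal A_k\times\mathcal W$, so it suffices to check (A.6). Let $\Pi_-$ project onto the eigenvectors with $t_s\le1/(\omega^2K)$. By (2.2) and (A.3),

$$\operatorname{tr}(T_+^2)\le\omega^{2(k-2)}\Theta_k,\qquad H\|T_-\|\le3/\omega,\qquad\max E\|\Xi\|_F^2\le(6\omega)^{k-2}\Theta_k .$$

All three bounds tend to zero, and Lemma A.5 proves Theorem 4.1.

By (A.1), a consistent estimator of $A^TA/\lambda$ or of $A/\lambda^{1/2}$ gives a consistent estimator of $P$. Since $\|\widehat P-P\|_F^2$ is bounded, uniform consistency also forces its maximum expectation to vanish. Corollary 4.1 now follows from Theorems 3.1(i) and 4.1 and from (2.3). □

### Proofs of Theorem 5.1 and Corollary 5.1

Put $t=1/\lambda$. Then $dt=n\kappa$, and $t\le\kappa$ because $n\le d$. Define

$$\Theta'=n\kappa^2t^{k-1}K^{k-3}\asymp\frac{d^2}{n\lambda^{k+1}}+n\Big(\frac{d}{n\lambda^2}\Big)^{k-1}.$$

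Thus $\Theta'\to0$ if and only if $\lambda/\lambda_k^*\to\infty$.

*Part (i).* If $\kappa\ge1$, then $(Kt)^{k-1}\le4\Theta'$. If $\kappa\le1$, then $(Kt)^{k+1}\le2^{k+1}\Theta'$. So $Kt\to0$. Choose $\omega\to\infty$ with $\omega Kt\to0$ and $\omega^k\Theta'\to0$, and take $\Pi_-=I_d$.

The fourth-moment bound gives $E\|w_1\|^4\le Md^2$, and hence $\sum_jE\|q_j\|^4\le Mn\kappa^2$. Also, $\operatorname{tr}(T^2)=n\kappa t\le n\kappa^2$. By (A.4),

$$\max E\|\Xi\|_F^2\le(M+1)(6\omega)^{k-3}\Theta'\to0 .$$

So (A.6) holds, and Lemma A.5 applies.

*Part (ii).* Pass to a subsequence on which $\Theta'\ge c>0$ and $\kappa$ has a limit in $[0,\infty]$. Constants may now depend on this subsequence. We use the construction for Theorem 3.1(i), with $\delta$ fixed, and put $w=(n\lambda/k)^{1/2}y$. We first arrange that $\zeta$ is bounded away from zero and that

$$E\|w\|^4\le Cd^2,\qquad\|w\|^2\le Cd^{5/4}. \tag{B.5}$$

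Suppose that the limit of $\kappa$ is positive. If $Kt\ge1$, then $\Theta_k=n\kappa t\ge\kappa/K$. If $Kt<1$, then $\Theta_k\ge\Theta'$. So $\Theta_k$, and hence $\zeta$, is bounded away from zero. By (B.2), $\|w\|^2\le Cn\lambda\kappa=Cd$, which gives (B.5).

Suppose instead that $\kappa\to0$. We are in Case 1, where every group is a singleton with $m_g=t$. Retain only $\lceil\kappa d\rceil$ groups. Then (B.1) still holds, and

$$\zeta\ge\kappa dt^k=n\kappa^2t^{k-1}\ge c .$$

The argument leading to (B.3) and (B.4) is unchanged. The last inequality also gives $\kappa d\ge c$ and $\kappa^{k+1}d\ge c$. Only $\lceil\kappa d\rceil+r$ coordinates have $h_s=K/\delta$, so

$$E\|y\|^4\le\sum_gp_g+\sum_s\frac{\rho_sh_s}{n}\le C\Big\{\frac{(\lceil\kappa d\rceil+r)t}{n}+\kappa^2\Big\}\le C\kappa^2 .$$

Thus $E\|w\|^4\le Cd^2$. Since $k\ge3$, we also have $\|w\|^2\le Cn\lambda=Cd/\kappa\le Cd^{5/4}$. This proves (B.5).

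It remains to bound the fourth moments of the coordinates of $Ow$. The function $F(u)=\{E(u^Tw)^4\}^{1/4}$ is a norm. By (B.5) and $Eww^T=I_d$, it is $Cd^{5/16}$-Lipschitz. The average of $F^4$ over the unit sphere is $3E\|w\|^4/\{d(d+2)\}\le C$.

Lévy's concentration inequality [12] states that an $\ell$-Lipschitz function on the unit sphere exceeds its mean by more than $1$ with probability at most $2\exp(-cd/\ell^2)$. Each row of $O$ is uniform on the sphere. Hence, outside an event of probability at most $2d\exp(-cd^{3/8})=o(1)$, the conditional distribution of $Ow$ given $O$ belongs to $\mathcal W_4(M)$ for a constant $M$.

The loss $\|\widehat P-P\|_F^2$ is bounded, so removing this event lowers the bound in (B.4) by only $o(1)$. This proves (ii).

Corollary 5.1 is the case $k=3$, in which $\Theta'=d^2/(n\lambda^4)$. □
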